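# Limits of the Yang–Mills picture for reunion probabilities of walkers with finite repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reunion probability of $N$ vicious walkers in a box is proportional to a sphere partition function of two-dimensional Yang–Mills theory. Pérez Castillo and Dupic computed it for a finite contact repulsion $c$ and asked whether the gauge theory can be extended accordingly. We call an extension *positive* if its characters are the Bethe wave-functions and its weight on a pair of pants is non-negative, as it is in Yang–Mills theory. For absorbing walls we prove that no positive extension exists for any $N\ge2$ and $0<c<\infty$. For mixed walls, with repulsion $a>0$ at the reunion point and $b>0$ at the other end, we prove that a positive extension with $0<c<\infty$ forces the Taylor coefficients of
$$(1+u)^{(a-b)/c}\qquad\text{and}\qquad(\cosh u)^{1-2b/c}$$
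to be non-negative up to order $N$. Hence either $c=2b$, or $c/b$ obeys a lower bound that grows factorially with $N$. Fixed couplings can work for all $N$ only if $b=c/2$ and $a$ is an odd multiple of $c/2$. We do not prove that these conditions are sufficient. For two walkers with periodic or reflecting boundary conditions, a positive extension exists for every $c$.

## I. Introduction

Few exact results on random walks are as unexpected as that of Forrester, Majumdar and Schehr [1] (see also [2]): the reunion probability of vicious walkers in a segment is a Yang–Mills partition function on the sphere, with a gauge group chosen by the walls. Absorbing walls, for instance, choose $Sp(2N)$. The walkers are the eigenvalues of the holonomy along a growing loop. They are therefore one section of a random field, which also assigns a joint law to loops lying side by side.

Pérez Castillo and Dupic [3] replaced the ban on crossings by a Lieb–Liniger repulsion of strength $c$. They wrote the reunion probability as a sum over Bethe roots for absorbing, periodic, reflecting and mixed boundary conditions (models I to IV). They closed by asking for an extension of Yang–Mills theory that produces these sums.

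The completeness and norm formulas they assumed are now theorems for repulsive couplings [4,5]. Lieb–Liniger Bethe sums are also known to arise in cohomological gauge theories with matter [6], and their lattice versions define deformed Verlinde algebras [7,5]. These constructions do not decide whether the weights are probabilities, and to our knowledge that question has remained open for walkers in a box. In harmonic analysis it is called the hypergroup property [8]. The closest results concern Heckman–Opdam and Dunkl theory. Remling and Rösler [9] proved the property for certain Jacobi polynomials of type $BC$. Rösler and Voit [10] found an obstruction of Wallach type to positive formulas that change the wall parameter.

Here we determine how far the correspondence can go. For model I, the one whose reunion sum is the law of the maximal height, it fails for every $N\ge2$ and every $0<c<\infty$. For model IV with repelling walls we find two obstructions. The first is an analogue of that of [10]. The second involves only the far wall, and it gives a factorially large lower bound on the repulsion unless $c=2b$.

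Section II contains the definitions. In Section III we derive three properties of the Bethe wave-functions, and in Section IV we apply them to the four models. Section V lists what is left open.

## II. Model definitions

The ordered walkers live in the sector $\Delta=\{0\le x_1\le\dots\le x_N\le L\}$. Their Hamiltonian is $H=-\sum_j\partial_j^2$, with
$$(\partial_{j+1}-\partial_j-c)\Psi=0\quad\text{at }x_{j+1}=x_j .$$
Unless stated otherwise, $0<c<\infty$. Model I has Dirichlet conditions at both walls, model II is periodic, and model III has Neumann conditions. Model IV has
$$(\partial_1-a)\Psi=0\ \text{ at }x_1=0,\qquad(\partial_N+b)\Psi=0\ \text{ at }x_N=L .$$
In the notation of [3], $a=\alpha_1$ and $b=-\alpha_N$. **In model IV we always take repelling walls, $0<a,b<\infty$.** Model I is the case $a=b=\infty$. Outside Section IV B we deal only with models I and IV.

For $\lambda\in\mathbb C^N$ put
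$$A(\lambda)=\prod_{i<j}\Big(1+\frac c{\lambda_j-\lambda_i}\Big),\qquad\Lambda(\lambda)=\prod_{i<j}\Big(1+\frac c{\lambda_j+\lambda_i}\Big),\qquad C_a(\lambda)=A(\lambda)\Lambda(\lambda)\prod_j\Big(1+\frac a{\lambda_j}\Big),$$
and $C_\infty=\lim_{a\to\infty}a^{-N}C_a$. Let $W$ be the group of signed permutations, and define
$$\mathcal P_a[f]=\frac1{2^NN!}\sum_{w\in W}(C_af)(w\lambda),\qquad\mathcal P_{\mathbb R}[f]=\frac1{N!}\sum_{w\in S_N}(Af)(w\lambda).\tag{1}$$
The Bethe wave-functions of the half-line and of the line are
$$\phi^a_\lambda(x)=\mathcal P_a[e^{\lambda\cdot x}],\qquad\phi^{\mathbb R}_\lambda(x)=\mathcal P_{\mathbb R}[e^{\lambda\cdot x}].$$
They are entire in $\lambda$. They equal $1$ at $x=0$, except for $\phi^\infty_\lambda$. The same symbols serve for any number of variables.

We use two known facts.

**(F1) Completeness in the box** ([4, Theorem 2.1] for model IV, [5] for model I). For integers $0<n_1<\dots<n_N$, the Bethe equations
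$$k_jL+\arctan\frac{k_j}a+\arctan\frac{k_j}b+\sum_{l\ne j}\Big(\arctan\frac{k_j-k_l}c+\arctan\frac{k_j+k_l}c\Big)=\pi n_j\tag{2}$$
have a unique real solution, and it satisfies $0<k_1<\dots<k_N$. The real functions $\phi_k:=\phi^a_{ik}$ form an orthogonal basis of $L^2(\Delta)$, with $H\phi_k=|k|^2\phi_k$. Since $\arctan$ is odd and Lipschitz, $k_1$ and the gaps $k_{j+1}-k_j$ are bounded below by a positive constant, uniformly in the $n_j$.

**(F2) Plancherel theory** (see [11]). On the line, let $f$ be smooth and compactly supported in $\{y_1<\dots<y_N\}$, and let $\tilde f(\nu)=\int f\,\phi^{\mathbb R}_\nu$. Then, for ordered $z$,
$$f(z)=\text{const}\int_{\mathbb R^N}\tilde f(ik)\,\phi^{\mathbb R}_{-ik}(z)\,\frac{dk}{|A(ik)|^2}.\tag{3}$$
On the half-line, the map $Q\mapsto\int Q(k)\phi^a_{ik}(x)|C_a(ik)|^{-2}dk$ is a multiple of an isometry from the $W$-invariant part of $L^2(|C_a(ik)|^{-2}dk)$ into $L^2(0\le x_1\le\dots\le x_N)$. The reason is that the norm of a wave packet is conserved by the Schrödinger evolution, and at large times only one of its plane-wave terms remains in the sector.

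Throughout, "const" denotes a positive constant.

### A. Positive extensions of Yang–Mills theory

For a compact gauge group, the Yang–Mills weight of a pair of pants of area $t$, with boundary holonomies $x,y,z$, is [12]
$$\sum_R(\dim R)^2e^{-tc_R}\,\frac{\chi_R(x)}{\dim R}\,\frac{\chi_R(y)}{\dim R}\,\frac{\chi_R(z)}{\dim R},$$
where $c_R$ is the Casimir eigenvalue. This weight is an average of the heat kernel over products of conjugates of $x,y,z$, so it is non-negative. Setting one, two or three holonomies equal to the identity gives the cylinder, the disc and the sphere.

To write the same object for the walkers, let $h=1$ in model IV and $h(x)=\prod_j\frac L\pi\sin\frac{\pi x_j}L$ in model I. Put $\Phi_k=\phi_k/h$ and $w_k=\|\phi_k\|^{-2}$. Lemma 3 will show that $\Phi_k$ is continuous on $\Delta$, with $\Phi_k(0)=1$. Define
$$Y_t(x,y,z)=\sum_kw_k\,e^{-t|k|^2}\,\Phi_k(x)\Phi_k(y)\Phi_k(z).\tag{4}$$
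Then $h(x)h(y)Y_t(x,y,0)$ is the propagator of the walkers. Up to a factor independent of $L$, $Y_1(0,0,0)$ is the reunion probability $F_N(L)$ of [3].

**Definition.** The model has a *positive extension* if $Y_t\ge0$ on $\Delta^3$ for all $t>0$.

When the energies are distinct, (4) is the only candidate with the walkers' positions as boundary data. Gluing a cylinder to any boundary must only add area, which forces three equal energies in the Bethe expansion. Closing one boundary must give the propagator, which fixes the coefficients. When some energies coincide, (4) is the choice that keeps the Bethe wave-functions as characters. Our results say nothing about theories with signed weights or with additional boundary variables.

## III. Three properties of Bethe's wave-functions

### A. The wave-function seen from both walls

For $x'\in\mathbb R^r$ write $\overline{x'}=(L-x'_r,\dots,L-x'_1)$. The vertices of $\Delta$ are $\sigma_r=(0,\dots,0,L,\dots,L)$, with $r$ entries equal to $L$.

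**Lemma 1.** *Let $\lambda=ik$, with $k$ a solution of (2). For $x\in\mathbb R^{N-r}$ and $x'\in\mathbb R^r$,*
$$\phi_k(x,\overline{x'})=\binom Nr^{-1}\sum_{|I|=r}\kappa_I\,\phi^a_{\lambda_{I^c}}(x)\,\phi^b_{\lambda_I}(x').\tag{5}$$
*Here $\kappa_I=\kappa(\lambda_{I^c},\lambda_I)$, with*
$$\kappa(\nu,\rho)=\prod_je^{L\rho_j}\frac{\rho_j+a}{\rho_j-b}\ \prod_{i<j}\frac{\rho_i+\rho_j+c}{\rho_i+\rho_j-c}\ \prod_{i,j}\Big(1+\frac c{\rho_j-\nu_i}\Big)\Big(1+\frac c{\rho_j+\nu_i}\Big).$$
*In model I the factor $(\rho_j+a)/(\rho_j-b)$ is read as $-1$.*

*Proof.* In (1) write $w\lambda=(\nu,\rho)$, and let $\mu=(-\rho_r,\dots,-\rho_1)$. The corresponding term of $\phi_k(x,\overline{x'})$ is
$$\kappa(\nu,\rho)\,C_a(\nu)e^{\nu\cdot x}\,C_b(\mu)e^{\mu\cdot x'} .$$
The function $\kappa$ is invariant under signed permutations of $\nu$ and under permutations of $\rho$. For $\rho_j=\lambda_m$, its invariance under $\rho_j\to-\rho_j$ reads
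$$e^{2L\lambda_m}\frac{(\lambda_m+a)(\lambda_m+b)}{(\lambda_m-a)(\lambda_m-b)}\prod_{l\ne m}\prod_\pm\frac{\lambda_m\pm\lambda_l+c}{\lambda_m\pm\lambda_l-c}=1,$$
which is the exponential of (2). So $\kappa$ depends only on the set $I$ of roots appearing in $\rho$. Summing at fixed $I$ gives (5). ∎

### B. Changing the wall

Fix $b\ge0$, $\delta\in\mathbb R$ and an ordered configuration $x$. Put
$$d_s=sb+\binom s2c,\qquad r_s=s\big(\delta-(s-1)c\big).$$
Imagine a carrier that travels down the line from $+\infty$, starting and finishing empty.

- On reaching each of $x_N,\dots,x_1$ in turn, it leaves that walker in place or picks it up. Each choice has weight $1$.
- While holding $s$ walkers, it pays a factor $e^{-d_s\ell}$ for travelling a distance $\ell$.
- While holding $s$ walkers, it may set one down in an interval $dz$, with weight $r_s\,dz$.

Summing over histories gives a signed measure $S_\delta(x,dz)$ on the ordered final positions. This is a continuum relative of the fused $q$-boson transfer matrices [13].

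**Lemma 2.** *If $x_1\ge0$, then*
$$\phi^{b+\delta}_\lambda(x)=\int_{z_1\ge0}\phi^b_\lambda(z)\,S_\delta(x,dz).\tag{6}$$
*If $\operatorname{Re}\lambda_j>-b$ for all $j$, then*
$$\prod_j\frac{\lambda_j+b+\delta}{\lambda_j+b}\ \phi^{\mathbb R}_\lambda(x)=\int\phi^{\mathbb R}_\lambda(z)\,S_\delta(x,dz).\tag{7}$$

*Proof.* By continuity we may take $\lambda$ generic. Let $\mathcal P$ be $\mathcal P_b$ or $\mathcal P_{\mathbb R}$. The function $(\lambda_{j+1}-\lambda_j-c)A(\lambda)$ is antisymmetric in $\lambda_j,\lambda_{j+1}$. Hence
$$\mathcal P[\lambda_{j+1}f]=\mathcal P[(\lambda_j+c)f]\quad\text{if $f$ is symmetric in }\lambda_j,\lambda_{j+1}.\tag{8}$$
Write $v_j=\lambda_j+b$ and $[\delta]_s=\prod_{i=0}^{s-1}(\delta-ic)$.

Suppose the carrier is at height $\xi$, has $x_1,\dots,x_m$ still to visit, holds $s$ walkers, and has left the others at $z_{m+s+1},\dots,z_N$. To this state attach
$$V_{m,s}(\xi)=[\delta]_s\,\mathcal P\Big[\frac{(v_1+\delta)\cdots(v_m+\delta)}{v_1\cdots v_{m+s}}\ e^{\lambda\cdot(x_1,\dots,x_m,\xi,\dots,\xi,z_{m+s+1},\dots,z_N)}\Big].$$
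Then $V_{N,0}$ is the left side of (6) or (7), and $V_{0,0}=\mathcal P[e^{\lambda\cdot z}]$.

Differentiating in $\xi$ brings down $\lambda_{m+1}+\dots+\lambda_{m+s}$. By (8) this may be replaced by $sv_{m+s}-d_s$, so
$$\partial_\xi V_{m,s}=-d_sV_{m,s}+r_sV_{m,s-1}\big|_{z_{m+s}=\xi}.$$
At $\xi=x_m$, rule (8) lets us replace the factor $v_m+\delta$ by $v_{m+s}+\delta-sc$. Thus, at this height,
$$V_{m,s}=V_{m-1,s}\big|_{z_{m+s}=x_m}+V_{m-1,s+1}.$$
Integrating these relations downwards produces exactly the weights of $S_\delta$, together with remainders $V_{0,s}(\xi)$ with $s\ge1$.

For $\mathcal P_b$ we stop at $\xi=0$. The remainders vanish there, because $C_b(\lambda)/v_1$ is odd in $\lambda_1$. For $\mathcal P_{\mathbb R}$ we let $\xi\to-\infty$. Each carried walker costs a factor at most $e^{-b\ell}$ and $\operatorname{Re}\lambda_j>-b$, so the remainders tend to zero. ∎

Now take $b=0$ in (6), divide by $\delta^N$ and let $\delta\to\infty$. Only the histories in which every walker is picked up survive. The factor $s$ in $r_s$ counts which of the carried walkers is set down. Writing $z^\uparrow$ for $z$ sorted increasingly, we get
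$$\frac{\phi^\infty_\lambda(x)}{x_1\cdots x_N}=\int_{[0,1]^N}\exp\Big(-c\sum_{i<j}\big|[z_i,x_i]\cap[z_j,x_j]\big|\Big)\,\phi^0_\lambda(z^\uparrow)\,du,\qquad z_j=u_jx_j .\tag{9}$$
The right side is continuous on the closed sector and equals $1$ at $x=0$.

### C. The pair of pants at zero area

**Lemma 3.** *The $\Phi_k$ are continuous on $\Delta$, uniformly bounded, and equal to $1$ at the origin. They span a dense subspace of $C(\Delta)$, and (4) converges uniformly. For given $x,y$, we have $Y_t(x,y,\cdot)\ge0$ for all $t>0$ if and only if there is a finite positive measure $\mu_{x,y}$ on $\Delta$ with*
$$\Phi_k(x)\Phi_k(y)=\int_\Delta\Phi_k\,d\mu_{x,y}\quad\text{for all }k.\tag{10}$$
*At most one finite signed measure satisfies (10).*

*Proof.* By (F1), all coefficients in (1) and (5) are bounded uniformly in $k$. This gives the first statement in model IV. In model I, near a given point, apply (5) with $r$ the number of its coordinates exceeding $L/2$, and then apply (9) to both factors.

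Let $X$ consist of $N$ independent Brownian motions in $[0,L]$. They are reflected at the walls in model IV, and conditioned to avoid them in model I. For $F\in C(\Delta)$, the Feynman–Kac formula reads
$$P_tF(x):=h^{-1}e^{-tH}(hF)(x)=e^{-te_*}\,\mathbb E_x\big[e^{-T_t}F(X_t^\uparrow)\big].$$
Here $e_*$ is $0$ in model IV and $N\pi^2/L^2$ in model I. The variable $T_t\ge0$ is a linear combination of collision local times and, in model IV, wall local times.

The one-particle transition densities are $O(t^{-1/2})$ at small times, so $\sup_x\mathbb E_xT_t=O(\sqrt t)$. Hence $P_tF\to F$ uniformly as $t\to0$. Dropping $T_t$ shows that $P_t$ is bounded from $L^2(h^2dx)$ to $L^\infty$. The Bethe expansion of $P_tF$ therefore converges uniformly, which proves density and uniqueness. The same bound gives $w_k^{1/2}=O(e^{t|k|^2})$ for every $t>0$, so (4) converges uniformly.

Suppose $Y_t(x,y,\cdot)\ge0$. The positive measure $Y_t(x,y,z)h(z)^2dz$ integrates $\Phi_k$ to $e^{-t|k|^2}\Phi_k(x)\Phi_k(y)$. Its mass stays bounded as $t\to0$, because some finite combination of the $\Phi_k$ exceeds $1$ on $\Delta$. Any weak limit point satisfies (10).

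Conversely, (10) gives $Y_t(x,y,z)=\int Y_t(0,u,z)\,\mu_{x,y}(du)$. This is non-negative because the propagator is. ∎

## IV. Positive extensions for models I to IV

### A. Model I. Absorbing case

**Theorem 1.** *For $N\ge2$, $L>0$ and $0<c<\infty$, model I has no positive extension.*

*Proof.* The idea is that at high energy only the $N+1$ vertices are visible, and a product formula on finitely many points has only finitely many characters.

Suppose (10) holds. Fix an integer $p\ge1$, take
$$n_1=2M+1,\qquad n_2=2M+2p,\qquad n_j=(2M+1)j\quad(j\ge3),$$
and let $M\to\infty$. By (2), $k_j=\pi n_j/L+O(1)$. So all the $k_j$ diverge, and so do all their differences except $k_2-k_1$. Subtracting the first two equations of (2) shows that $k_2-k_1\to q_p$, where
$$q_pL+2\arctan(q_p/c)=(2p-1)\pi .$$

If $z\in\Delta$ is not a vertex, then $\Phi_k(z)\to0$. To see this, express $\Phi_k(z)$ by (5) and (9), as in Lemma 3. One of the two groups of variables has a non-zero entry. On splitting the corresponding integral (9) according to the order of the $z_j$, we get finitely many Fourier integrals of fixed integrable functions, with bounded coefficients and diverging frequencies. They tend to zero by the Riemann–Lebesgue lemma.

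Along a subsequence, $\Phi_k(\sigma_r)\to\xi_r$ for each $r$, with $\xi_0=1$. Bounded convergence in (10) gives
$$\xi_1\xi_r=\sum_{s=0}^N\mu_{\sigma_1,\sigma_r}(\{\sigma_s\})\,\xi_s,\qquad r=0,\dots,N.$$
Thus $\xi_1$ is an eigenvalue of an $(N+1)\times(N+1)$ matrix that does not depend on $p$.

On the other hand, (5) gives $\Phi_k(\sigma_1)=\frac1N\sum_j\kappa_{\{j\}}$. Using (2) and the identity
$$1+\frac c{iu}=-\frac iu\sqrt{c^2+u^2}\ e^{i\arctan(u/c)},$$
we find
$$\kappa_{\{j\}}=(-1)^{n_j+j}\prod_{l\ne j}\prod_\pm\Big(1+\frac{c^2}{(k_j\pm k_l)^2}\Big)^{1/2}.$$
All the $n_j+j$ are even, so
$$N\xi_1=N-2+2\sqrt{1+c^2/q_p^2}.\tag{11}$$
These numbers are distinct for $p=1,2,\dots$, which is a contradiction. ∎

Each hypothesis is needed. One walker gives the $SU(2)$ theory. At $c=0$ the $\Phi_k$ are symmetrized products of normalized $SU(2)$ characters, so (10) holds; accordingly, (11) no longer depends on $p$. At $c=\infty$ one has the $Sp(2N)$ theory of [1]. So the family of [3] joins two Yang–Mills theories, but for $N\ge2$ no member in between has a positive extension.

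### B. Models II and III. Periodic and reflecting cases

Finite repulsion is not an obstruction by itself, as we now show with two walkers.

We start with one walker in model IV, for which $\varphi_k(x)=\cos kx+\frac ak\sin kx$. For $x\ge y$,
$$\varphi_k(x)\varphi_k(y)=\tfrac12\varphi_k(x-y)+\tfrac12\varphi_k(x+y)+\tfrac a2\int_{x-y}^{x+y}\varphi_k .$$
This has the form (10) if $x+y\le L$. If $x+y=L+u$ with $u>0$, the condition at the far wall gives $\varphi_k(L+u)=\varphi_k(L-u)-b\int_{L-u}^{L+u}\varphi_k$. The right side then becomes
$$\tfrac12\varphi_k(x-y)+\tfrac12\varphi_k(L-u)+\tfrac a2\int_{x-y}^{L-u}\varphi_k+(a-b)\int_0^ue^{-b(u-v)}\varphi_k(L-v)\,dv .$$
So one walker has a positive extension exactly when $a\ge b$. The case $a=b$ is an instance of the Achour–Trimèche theorem; see [8].

**Proposition.** *For $N=2$ and every $0<c<\infty$, the Bethe wave-functions of models II and III satisfy (10) with positive measures.*

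*Proof.* In model II the wave-function is a plane wave in the centre of mass times a one-walker function of $x_2-x_1\in[0,L]$, with $a=b=c/2$. Both factors have positive product formulas.

In model III put $s=(x_1+x_2)/2$, $r=(x_2-x_1)/2$, $p=k_1+k_2$ and $q=k_2-k_1$. Then
$$\phi_k=\tfrac12\big[\varphi_p(s)\varphi_q(r)+\varphi_q(s)\varphi_p(r)\big].$$
The Bethe equations say that $\varphi_p$ and $\varphi_q$ are one-walker eigenfunctions for $a=b=c$, with the same parity about $L/2$. The one-walker formula therefore writes $\phi_k(x)\phi_k(y)$ as the integral of $\phi_k$ against a positive measure on $\{(s,r)\in[0,L]^2\}$ that does not depend on $k$. The symmetries $(s,r)\to(r,s)$ and $(s,r)\to(L-s,L-r)$ of $\phi_k$ fold this square onto $\Delta$. ∎

As in the last line of the proof of Lemma 3, the corresponding pants weights are non-negative.

### C. Model IV. Mixed case

**Theorem 2.** *Let $0<a,b,c<\infty$ and $L>0$. If model IV with $N$ walkers has a positive extension, then the Taylor coefficients at $u=0$ of*

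*(i) $(1+u)^{(a-b)/c}$, and*

*(ii) $(\cosh u)^{1-2b/c}$*

*are non-negative up to and including order $N$.*

Condition (i) says that $(a-b)/c$ lies in the Wallach set $\{0,1,\dots,N-2\}\cup[N-1,\infty)$.

*Proof of (i).* Lemma 1 with $r=N$ gives $\phi_k(\overline z)=\phi_k(\sigma_N)\,\phi^b_{ik}(z)$. Combining this with (6),
$$\phi_k(\sigma_N)^2=\int_{z_1\ge0}\phi_k(\overline z)\,S_{a-b}(\sigma_N,dz).$$
By uniqueness in Lemma 3, the measure on the right must be positive. On the face where exactly $s$ of the $z_j$ lie below $L$, its density is $\binom Ns\,s!\,[a-b]_s$ times an exponential. Hence $[a-b]_s\ge0$ for all $s\le N$, which is (i). ∎

*Proof of (ii).* We first reduce to the top coefficient. We then turn positivity near the middle vertex into the positivity of an integral, and evaluate that integral.

**Step 1. A positive extension for $N$ walkers gives one for $N-1$.**

Fix $n_1,\dots,n_{N-1}$ and take $n_N=N+M$, with $M\to\infty$. By (2), $k_N=\pi M/L+o(1)$, and the other roots converge to the corresponding solution $k'$ for $N-1$ walkers. Every factor of $C_a$ that contains $k_N$ tends to $1$. So, uniformly on $\Delta$,
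$$\phi_k(x)=\frac1N\sum_j\cos\Big(\frac{\pi Mx_j}L\Big)\,\phi_{k'}(x_1,\dots,\widehat{x_j},\dots,x_N)+o(1).$$
Take $x=(0,x')$ and $y=(0,y')$, where $x'$ and $y'$ have positive entries and no entry in common. The Cesàro mean of (10) over $M$ is
$$\phi_{k'}(x')\phi_{k'}(y')=N\int\#\{j:z_j=0\}\ \phi_{k'}(z_2,\dots,z_N)\ \mu_{x,y}(dz).$$
This is (10) for $N-1$ walkers, on a dense set of pairs $(x',y')$. Lemma 3 and the continuity of $Y_t$ give the claim.

It is therefore enough to take $N=2r$ and to show that the coefficient of $u^N$ in (ii) is non-negative.

**Step 2. Positivity at the vertex $\sigma_r$.**

Let $f\ge0$ be smooth and compactly supported in $\{0<y_1<\dots<y_N<\ell\}$, with $\ell<L/2$. Put
$$\hat f(\nu)=\int f\,\phi^a_\nu,\qquad\tilde f(\nu)=\int f\,\phi^{\mathbb R}_\nu .$$
Both functions are entire. For every $M$, $\hat f=O\big(|\nu|^{-M}e^{\ell\sum_j|\operatorname{Re}\nu_j|}\big)$, and $\tilde f=O(|\nu|^{-M})$ when the real parts are bounded above. These bounds hold for the ordinary Laplace transform of $f$, and by Cauchy's estimates they survive the divisions in (1).

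On the product of two half-line sectors, with $r$ walkers each, define
$$g(x,x')=\text{const}\iint_{\mathbb R^r\times\mathbb R^r}\hat f(ip,iq)\,\frac{\phi^a_{ip}(x)\,\phi^b_{iq}(x')}{|C_a(ip)|^2\,|C_b(iq)|^2}\,dp\,dq .$$
This function is continuous. By $W$-invariance we may replace $\phi^a_{ip}(x)/|C_a(ip)|^2$ by $e^{-\lambda\cdot x}/C_a(\lambda)$, where $\lambda=ip$. The function $1/C_a(\lambda)$ is holomorphic and bounded for $\operatorname{Re}\lambda_r\ge0$. Sending $\operatorname{Re}\lambda_r\to+\infty$ shows that $g=0$ for $x_r>\ell$. Likewise $g=0$ for $x'_r>\ell$.

By (F2), the constant can be chosen so that
$$\iint g(x,x')\,\phi^a_{ip}(x)\,\phi^b_{iq}(x')\,dx\,dx'=\hat f(ip,iq).$$
Since $\ell<L/2$, we may regard $g$ as a function of $(x,\overline{x'})\in\Delta$. Lemma 1 and the $W$-invariance of $\hat f$ then give
$$\int_\Delta g\,\phi_k=\phi_k(\sigma_r)\,\hat f(ik)$$
for every solution $k$ of (2). In other words, $e^{-tH}g=\int f(y)\,Y_t(\sigma_r,y,\cdot)\,dy$, which is non-negative. Letting $t\to0$ we obtain $g\ge0$. In particular,
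$$g(0,0)=\text{const}\iint\frac{\hat f(ip,iq)}{|C_a(ip)|^2\,|C_b(iq)|^2}\,dp\,dq\ \ge\ 0 .\tag{12}$$

**Step 3. The near wall drops out.**

We claim that, for all $\mu\in\mathbb C^r$,
$$\int_{\mathbb R^r}\frac{\hat f(ip,\mu)}{|C_a(ip)|^2}\,dp=r!\,(\pi c)^r\,\tilde f(-\mu,\mu).\tag{13}$$
Both sides are entire, so we may take the $\mu_j$ distinct and with positive real parts.

Let $B_a=C_a/A$. From (1),
$$\hat f(\nu)=2^{-N}\sum_{\varepsilon\in\{\pm1\}^N}B_a(\varepsilon\nu)\,\tilde f(\varepsilon\nu).$$
Moreover $B_a(\lambda,\mu)=B_a(\lambda)B_a(\mu)K(\lambda,\mu)$, where $K(\lambda,\mu)=\prod_{i,j}\big(1+c/(\lambda_i+\mu_j)\big)$. The signs attached to $\lambda=ip$ can be absorbed in the integration. Since $\mathcal P_{\mathbb R}[1]=1$, a symmetric integrand can be multiplied by $A(\lambda)$ without changing its integral. So the left side of (13) equals
$$2^{-r}\sum_{\eta\in\{\pm1\}^r}B_a(\eta\mu)\int\frac{K(\lambda,\eta\mu)\,\tilde f(\lambda,\eta\mu)}{C_a(-\lambda)}\,dp .$$

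Close the contours to the left, in the order $\lambda_r,\dots,\lambda_1$. The only poles of $\lambda_r$ on the left are the points $-\mu_j$ with $\eta_j=1$. At such a pole, the factor
$$\frac{\lambda_r-\lambda_i}{\lambda_r-\lambda_i-c}=\frac{\lambda_i+\mu_j}{\lambda_i+\mu_j+c}$$
of $1/C_a(-\lambda)$ cancels the factor $1+c/(\lambda_i+\mu_j)$ of $K$, for each $i<r$. No new pole appears on the left, and $\mu_j$ cannot be used again. The same happens at each later integration, so only $\eta=(1,\dots,1)$ contributes.

For $\tau\in S_r$, the residue at $\lambda_i=-\mu_{\tau(i)}$ is
$$c^r\,\frac{\tilde f(-\mu,\mu)}{B_a(\mu)}\prod_{i<j}\Big(1+\frac c{\mu_{\tau(i)}-\mu_{\tau(j)}}\Big).$$
The last products sum over $\tau$ to $r!$, and each integration contributes a factor $2\pi$. This proves (13).

Now set
$$Q(\nu)=\tilde f(\nu)\prod_{j=1}^N\frac{c/2-\nu_j}{b-\nu_j}.$$
By (13), inequality (12) becomes
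$$\mathcal I:=\int_{\mathbb R^r}\frac{Q(-iq,iq)}{|C_{c/2}(iq)|^2}\,dq\ \ge\ 0 .\tag{14}$$

**Step 4. Walkers in pairs.**

Put $\gamma=c/2-b$. We claim that
$$\mathcal I=\text{const}\int_{w_1<\dots<w_r}dw\int f(z)\,S_\gamma\big((w_1,w_1,\dots,w_r,w_r),dz\big).\tag{15}$$
For $\gamma=0$ this is a continuum form of the symplectic vanishing integral of Rains–Vazirani and Venkateswaran [14].

We start from Macdonald's identity for Hall–Littlewood polynomials [15, III.5, Example 3]:
$$\prod_{i<j}\frac{1-tX_iX_j}{1-X_iX_j}=\sum_\alpha\Big(\prod_{i\ge1}\prod_{j=1}^{m_i(\alpha)/2}(1-t^{2j-1})\Big)P_\alpha(X;t).$$
The sum runs over partitions whose multiplicities $m_i(\alpha)$ are all even. Put $t=e^{-\varepsilon c}$ and $X_j=e^{-\varepsilon\nu_j}$, with $\operatorname{Re}\nu_j>0$, and let $\varepsilon\to0$. In the symmetrization formula for $P_\alpha$, the factor $(X_i-tX_j)/(X_i-X_j)$ tends to $1+c/(\nu_j-\nu_i)$, and the normalizing denominator tends to $\prod_{i\ge0}m_i(\alpha)!$. The right side is thus a Riemann sum with exponentially decaying terms, and its limit gives
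$$\Lambda(\nu)=\sum_{m=0}^r\frac{N!}{(N-2m)!}\Big(\frac c2\Big)^m\int_{0<w_1<\dots<w_m}\phi^{\mathbb R}_{-\nu}(0,\dots,0,w_1,w_1,\dots,w_m,w_m)\,dw .\tag{16}$$

Fix $0<\varepsilon<\min(b,c)/10$. For $R\ge0$ we evaluate in two ways
$$\mathcal J(R)=\int_{\operatorname{Re}\nu_j=\varepsilon}e^{R\sum_j\nu_j}\,\frac{Q(\nu)\Lambda(\nu)}{A(\nu)A(-\nu)}\ d\operatorname{Im}\nu .$$

For the first evaluation, insert (16). The exponential shifts all positions down by $R$. Apply (7) with $\lambda=-\nu$ and $\delta=\gamma$. Then apply (3), which holds on this contour because it can be used for $e^{\varepsilon\sum_jy_j}f(y)$. All the integrals converge absolutely.

Each configuration $x$ contributes $\text{const}\int f(z)\,S_\gamma(x,dz)$. The carrier only lowers walkers, so this vanishes if $x_1\le0$. Hence the terms with $m<r$ drop out, and the lower limit on $w_1$ can be removed. So $\mathcal J(R)$ equals the right side of (15), with a constant that does not depend on $R$.

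For the second evaluation, move the contours one at a time to $\operatorname{Re}\nu_j=-2\varepsilon$. The only poles crossed are $\nu_i=-\nu_j$, with $\nu_j$ not yet moved, and the singular factor has residue $c$. In such a residue put $\nu_j=\zeta$. The pair $(-\zeta,\zeta)$ carries the factor $4\zeta^2/(4\zeta^2-c^2)$. It is coupled to each other variable $\nu_l$ by
$$\prod_\pm\Big(1+\frac c{\nu_l\pm\zeta}\Big)\frac{(\nu_l\pm\zeta)^2}{(\nu_l\pm\zeta)^2-c^2}=\frac{\nu_l^2-\zeta^2}{(\nu_l-c)^2-\zeta^2}.$$
This has no pole near the imaginary axes. We may therefore put $\zeta$ on the imaginary axis and continue with the unpaired variables.

A term in which some variable stays unpaired is $O(e^{-2\varepsilon R})$. For a complete pairing, the factors above multiply to $1/\big(C_{c/2}(\zeta)C_{c/2}(-\zeta)\big)$, where $\zeta=(\zeta_1,\dots,\zeta_r)$. Hence
$$\lim_{R\to\infty}\mathcal J(R)=(2r-1)!!\,(2\pi c)^r\,\mathcal I ,$$
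and (15) follows.

**Step 5. The density.**

Choose units in which $c=1$, and give each pair in (15) the weight $\frac12dw$. This changes only the constant.

Since $f$ vanishes when two coordinates coincide, a pair is never left whole. If both its walkers are picked up, $s$ increases by $2$ and no point of $z$ is created. If one is picked up, which can happen in two ways, $s$ increases by $1$ and one point of $z$ is created. Setting a walker down lowers $s$ by $1$ and also creates a point of $z$.

Accordingly, define matrices whose non-zero entries are
$$\mathcal L_{s,s}=-d_s,\qquad\mathcal L_{s,s+2}=\tfrac12,\qquad\mathcal D_{s,s+1}=1,\qquad\mathcal D_{s,s-1}=s(\gamma-s+1).$$
Above the highest point $z_N$, only whole pairs are picked up. Since $d_{2j}=2j(j-\gamma)$, the total weight of arriving there with $2m$ walkers is
$$\Omega_m=\prod_{j=1}^m\frac1{2d_{2j}}=\frac1{4^m\,m!\,(1-\gamma)_m},$$
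where $(\cdot)_m$ is the rising factorial. So $\mathcal I=\text{const}\int f(z)J(z)\,dz$, with
$$J(z)=\sum_m\Omega_m\Big(\mathcal D\,e^{(z_N-z_{N-1})\mathcal L}\,\mathcal D\cdots e^{(z_2-z_1)\mathcal L}\,\mathcal D\Big)_{2m,0}.$$
Only states $s\le N$ contribute, so $J$ is continuous. By (14) and the freedom in $f$, we have $J\ge0$ on $\{0<z_1<\dots<z_N<\ell\}$. Letting all the gaps shrink to zero gives
$$\sum_m\Omega_m\,(\mathcal D^N)_{2m,0}\ge0 .\tag{17}$$

The formal series $g_s(u)=\sum_n(\mathcal D^n)_{s,0}\,u^n/n!$ are determined by
$$g_s'=s(\gamma-s+1)\,g_{s-1}+g_{s+1},\qquad g_s(0)=\delta_{s,0}.$$
Direct differentiation shows that
$$g_s(u)=\gamma(\gamma-1)\cdots(\gamma-s+1)\,\sinh^su\,\cosh^{\gamma-s}u .$$
We now use the classical identity ${}_2F_1(\alpha,\alpha+\tfrac12;1+2\alpha;x)=\big(\tfrac12+\tfrac12\sqrt{1-x}\big)^{-2\alpha}$ with $\alpha=-\gamma/2$. It gives
$$\sum_m\Omega_m\,g_{2m}(u)=\cosh^\gamma u\ \,{}_2F_1\Big(-\frac\gamma2,\frac{1-\gamma}2;1-\gamma;\tanh^2u\Big)=\Big(\frac{1+\cosh u}2\Big)^\gamma=\cosh^{2\gamma}\frac u2 .$$
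In the original units $2\gamma$ is $1-2b/c$. So (17) says that the coefficient of $u^N$ in (ii) is non-negative. ∎

For $N=2$, Steps 4 and 5 can be checked by hand. With $d=z_2-z_1>0$, one has $\phi^{\mathbb R}_{(-iq,iq)}(z)=\cos qd+\frac c{2q}\sin qd$, and as a distribution in $d$
$$\int_{\mathbb R}\Big(\cos qd+\frac c{2q}\sin qd\Big)\frac{q^2\,dq}{q^2+b^2}=\pi\Big(\frac c2-b\Big)e^{-bd}.$$
This changes sign at $c=2b$, as (ii) predicts.

### D. A lower bound on the repulsion

Let $E_0,E_2,E_4,\dots=1,1,5,61,1385,50521,\dots$ be the secant numbers, defined by $\sec u=\sum_jE_{2j}u^{2j}/(2j)!$. They grow like $2\,(2j)!\,(2/\pi)^{2j+1}$.

**Corollary.** *Let $0<a,b,c<\infty$, and suppose that model IV with $N$ walkers has a positive extension for some $L>0$.*

1. *If $N\ge2$, then $c\ge2b$.*
2. *If $N\ge4$, then $c=2b$ or $c\ge6b$.*
3. *If $N\ge4p$ for an integer $p\ge2$, then $c=2b$ or $c\ge E_{4p-2}\,b$.*

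*If the same $a,b,c$ admit a positive extension for infinitely many $N$, then*
$$b=\frac c2,\qquad a\in\Big\{\frac c2,\frac{3c}2,\frac{5c}2,\dots\Big\}.$$

*Proof.* Put $\theta=1-2b/c<1$ and write $\cosh^\theta u=\sum_nm_nu^{2n}/(2n)!$. Then $m_1=\theta$ and $m_2=\theta(3\theta-2)$, which gives statements 1 and 2.

For statement 3 we may assume $0<\theta<1$. Let $\beta=2-\theta>1$ and write $\sec^\beta u=\sum_je_ju^{2j}/(2j)!$. Since $\log\sec u$ has non-negative coefficients, $\sec^\beta$ dominates $\sec$ coefficient by coefficient. Comparing the identity
$$(\sec^\beta)''=\beta\sec^\beta+\beta(\beta+1)\tan^2\sec^\beta$$
with its case $\beta=1$, we get
$$e_{j+1}-e_j\ge E_{2j+2}-E_{2j}\ge0 .$$

The identity $(\cosh^\theta)''=\theta^2\cosh^\theta+\theta(1-\theta)\cosh^{-\beta}$ gives $m_{n+1}=\theta^2m_n+\theta(1-\theta)(-1)^ne_n$. Solving this recursion and grouping the terms in pairs,
$$\theta^{-4p}m_{2p}=1+(1-\theta)\sum_{j=0}^{2p-1}(-1)^je_j\,\theta^{-2j-1}\le1-\frac{2b}c\,\big(E_{4p-2}-E_{4p-4}\big).$$
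By Theorem 2, $m_{2p}\ge0$. Also $\sec''=2\sec^3-\sec$ gives $E_{2j+2}\ge5E_{2j}$ for $j\ge1$. Hence $c\ge2b\,(E_{4p-2}-E_{4p-4})\ge E_{4p-2}\,b$.

The last assertion follows by letting $N\to\infty$ in statement 3 and in Theorem 2(i). ∎

For example, twelve walkers already need either $c=2b$ or $c\ge50521\,b$.

## V. Summary and future work

We asked whether the reunion probabilities of [3] belong to a theory with the two basic features of Yang–Mills theory: a character expansion, here over Bethe wave-functions, and non-negative weights. For absorbing walls the answer is complete. It is yes for one walker, for independent walkers and for vicious walkers, and no otherwise. For repelling mixed walls and finite $c>0$, fixed couplings can work for all $N$ only in the discrete family $b=c/2$, $a\in\{c/2,3c/2,\dots\}$.

The first member of this family, $a=b=c/2$, gives every root of $Sp(2N)$ the same coupling. It tends to vicious walkers between absorbing walls as $c\to\infty$. So if the $Sp(2N)$ theory has a positive deformation of this kind, the walls must be softened together with the contacts.

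Three questions remain open. We have not shown that the surviving couplings have positive extensions for $N\ge2$. We have not decided models II and III for $N\ge3$. Finally, we have not treated attracting walls, where complex Bethe roots appear.
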